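\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\def\bs{\boldsymbol}
\newcommand{\Sp}{\mathcal{S}_d^r}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{\large\bf Trivariate $C^r$ Splines Need Degree Above $25r/6$ for Optimal\\ Approximation on All Quasi-Uniform Triangulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
The convergence theory of penalized spline regression for 3D point clouds assumes that the degree $d$ and the smoothness $r$ of the splines satisfy $d\ge 6r+3$, whereas $d\ge 3r+2$ suffices in the plane. We give a limit on how far this assumption can be relaxed. On an explicit family of quasi-uniform tetrahedral meshes, $C^r$ splines fail to have the optimal approximation order $d+1$ whenever $r\ge1$ and
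\[
2\le d<3r+2+2\lfloor (r+1)/3\rfloor+\lfloor (r+1)/2\rfloor=25r/6+O(1).
\]
In particular, no condition of the form $d\ge 4r+C$ suffices for all $r$. The failure holds in every $L^q$ norm and survives arbitrary displacements of the interior vertices of the order of the squared mesh size. If, in addition, $d\ge\max\{12,\,5(r+1)/2\}$, then under a uniform design, Gaussian noise and the usual growth condition on the mesh, the penalized estimator on the unperturbed meshes misses the minimax rate by a power of the sample size for every deterministic choice of the penalty. We also show that a basis supported on vertex stars can exist on all triangulations only if $d\ge5r+1$. For $r=1$ such bases require $d\ge9$, which is sharp.
\end{quotation}

\section{Introduction}

Splines over tetrahedral meshes are a natural tool for recovering a signal observed on an irregular solid, such as the activity recorded in a brain scan. \cite{Li21} develop this idea into the trivariate penalized spline over triangulation (TPST) estimator. They derive its convergence rate on quasi-uniform triangulations under the condition
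\begin{equation}\label{EQ:Lai}
d\ge 6r+3,
\end{equation}
where $d$ is the polynomial degree and $r$ is the order of smoothness. The condition comes from \cite{Lai89}, whose vertex splines give the optimal approximation order $d+1$ in this range. It is costly, because the number of coefficients per tetrahedron grows like $d^3$. Indeed, the $C^1$ fits in the imaging study of \cite{Li21} use degrees five and six. It is therefore natural to ask how far \eqref{EQ:Lai} can be lowered.

In two dimensions the answer is classical. The optimal order is attained for $d\ge3r+2$ \citep{BH88}. For $r\ge1$ and smaller $d$, it is lost on the three-direction mesh, a square grid with parallel diagonals \citep{BH83,BJ93}. In three dimensions, locally supported bases exist for $d\ge8r+1$ \citep{ASS92,LS07}. \cite{HLWY24} show that the degree $8r+1$ is necessary for superspline spaces to arise from a finite element, but this does not restrict the approximation power of the full spline space. Other recent work on low degrees, such as \cite{DV20} and \cite{WD26}, concerns dimension. We know of no published necessary condition for the optimal order on tetrahedral meshes that is stronger than the planar one, $d\ge3r+2$.

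Two difficulties stand in the way of a much better bound. First, once $d\ge4r+4$, every tetrahedron supports a nonzero $C^r$ spline, namely the $(r+1)$st power of the product of its barycentric coordinates. The spline space is then large on every mesh. In the plane such functions appear at degree $3r+3$, when the optimal order has already been reached, so analogy suggests that $d\ge4r+3$ should suffice in space. Second, a mesh can force extra smoothness on its splines \citep{Sor10,Sor14,FH20}, but the simplest way to exploit this is incompatible with quasi-uniformity. Joining a triangulated plane to one point above it and one point below it, in general position, forces smoothness of about $3r/2$ within the plane. The tetrahedra, however, degenerate as the plane is refined.

We overcome these difficulties with a mesh built from staggered layers of bricks. Each plane between two layers carries a three-direction mesh. Its triangles are joined to apexes above and below, and the upper and lower apexes never change across the same edge. The mesh is quasi-uniform, and yet the restriction of every $C^r$ spline to such a plane has smoothness of about $4r/3$, $4r/3$ and $3r/2$ across the three families of lines. The optimal order fails up to roughly the sum of these numbers. Precisely, it fails for $r\ge1$ and $2\le d<d_*(r)$, where
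\begin{equation}\label{EQ:dstar}
d_*(r)=3r+2+2\Big\lfloor\frac{r+1}{3}\Big\rfloor+\Big\lfloor\frac{r+1}{2}\Big\rfloor\ \ge\ \frac{25r+8}{6}.
\end{equation}
The analogy with the plane is thus false: $d_*(r)>4r+3$ for $r=5,8,9$ and all $r\ge11$.

Two ingredients are borrowed. The algebraic reason for the extra smoothness goes back to \cite{Sch79} and \cite{Sor10,Sor14}. Bounding the approximation order by a local identity on the three-direction mesh is the method of \cite{BH83} and \cite{BJ93}. What is new is the mesh, which lets the two effects act together at every scale, along with a form of the identity that allows unequal orders of smoothness and perturbed vertices.

We also study what this means for the TPST estimator, and we prove a stronger restriction, $d\ge5r+1$, for constructions based on vertex splines. Table \ref{TAB:degrees} compares the bounds. We do not determine the exact threshold for the optimal order.

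\begin{table}[ht]
\centering
\caption{Necessary and sufficient degrees for smoothness $r$.}\label{TAB:degrees}
\begin{tabular}{lrrrrrrrr}\hline\hline
$r$ &1&2&3&4&5&8&11&23\\ \hline
Planar threshold $3r+2$ &5&8&11&14&17&26&35&71\\
Necessary for the optimal order (Theorem \ref{THM:approx}) &6&11&15&18&24&36&49&99\\
Necessary for vertex splines (Theorem \ref{THM:vertex}) &9&11&17&21&27&41&57&117\\
Sufficient condition \eqref{EQ:Lai} &9&15&21&27&33&51&69&141\\ \hline\hline
\end{tabular}
\end{table}

Section 2 constructs the meshes and describes the extra smoothness. Section 3 recalls the estimator. Section 4 states the main results, and Section 5 discusses what remains open. The proofs are in Appendices A and B.

\section{Staggered triangulations and basic properties}

\subsection{Triangulations and splines}

A \textsf{triangulation} $\triangle$ of a polyhedral domain $\Omega\subset\mathbb{R}^3$ is a finite face-to-face partition of $\Omega$ into tetrahedra. Its size $|\triangle|$ is its greatest edge length. It is \textsf{$\beta$-quasi-uniform} if each tetrahedron contains a ball of radius $|\triangle|/\beta$. With $\mathcal{P}_d$ denoting the polynomials of total degree at most $d$, put
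\[
\Sp(\triangle)=\{s\in C^r(\Omega): s|_T\in\mathcal{P}_d\text{ for all }T\in\triangle\}.
\]
We write $s_T$ for the polynomial that agrees with $s$ on $T$. Two polynomials join with smoothness $C^r$ across a plane $\{\ell=0\}$ exactly when $\ell^{r+1}$ divides their difference. A polynomial \textsf{vanishes to order} $k$ on a set if all its derivatives of order less than $k$ vanish there. We denote Sobolev spaces by $\mathcal{W}^{k,q}(\Omega)$, points by $\bs p=(x,y,z)$, and the first two coordinate vectors by $\bs e_1,\bs e_2$. Throughout, $r\ge1$.

\subsection{Staggered triangulations}

Let $M\ge4$ be an integer. Slice the cube $[0,M]^3$ into the layers $l\le z\le l+1$, $l=0,\ldots,M-1$. Cut layer $l$ by the planes $x=i$ and $y=i$ for all integers $0<i<M$ with $i\equiv l\pmod2$. We call the resulting boxes \textsf{bricks}. They have size $2\times2\times1$, except that some bricks along the boundary have a horizontal side of length one. A rectangle shared by two bricks of the same layer is a \textsf{wall}. The \textsf{apex} of a brick is its center translated by $(1/4,0,0)$. The triangulation is obtained as follows.

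\begin{enumerate}
\item[Step 1.] Divide every face of a brick that is not a wall into unit lattice squares. Split each square along the diagonal from its coordinatewise smallest corner to its largest. Join each resulting triangle to the apex of the brick.
\item[Step 2.] For each wall, and each unit lattice segment in its boundary, form the tetrahedron spanned by the segment and the apexes of the two bricks that share the wall.
\item[Step 3.] Split each tetrahedron of Step 2 whose lattice segment is vertical into four tetrahedra at its centroid.
\item[Step 4.] Scale by $h=1/M$.
\end{enumerate}

We call the result the \textsf{staggered triangulation} $\triangle_h$ of $Q=[0,1]^3$. Step 3 is needed only for Theorem \ref{THM:rate}. A \textsf{$\delta$-perturbation} of $\triangle_h$ is obtained by moving each interior vertex by at most $\delta h$ while keeping the combinatorial structure.

The planes $z\in h\mathbb{Z}$ are called \textsf{floors}. An edge in a floor has \textsf{type} 1, 2 or 3 according as it is parallel to $\bs e_1$, $\bs e_2$ or $\bs e_1+\bs e_2$. A floor edge is \textsf{regular} if its distance from $\partial Q$ is at least $2h$.

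\begin{lemma}\label{LEM:mesh}
(i) There are absolute constants $\beta_0$ and $\delta_0\in(0,1/2)$ such that $\triangle_h$ and all its $\delta$-perturbations with $\delta\le\delta_0$ are $\beta_0$-quasi-uniform triangulations of $Q$, of size comparable to $h$.

(ii) A regular floor edge of $\triangle_h$ lies in two horizontal faces and in $k$ other faces, where $k=3$ for types 1 and 2, and $k=2$ for type 3. These $k$ faces span distinct nonhorizontal planes.
\end{lemma}

\subsection{Extra smoothness across floor edges}

The following fact underlies the dimension formula of \cite{Sch79} and the supersmoothness results of \cite{Sor10,Sor14}. Appendix A includes a short proof.

\begin{lemma}\label{LEM:syz}
Let $\ell_0,\ldots,\ell_k$, $k\ge1$, be affine functions that define distinct planes through a line $L$. If polynomials $q_j$ satisfy $\sum_{j=0}^k\ell_j^{r+1}q_j=0$, then each $q_j$ vanishes to order $\lfloor (r+1)/k\rfloor$ on $L$.
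\end{lemma}

Define
\begin{equation}\label{EQ:kappa}
\kappa_1=\kappa_2=r+1+\Big\lfloor\frac{r+1}{3}\Big\rfloor,\qquad \kappa_3=r+1+\Big\lfloor\frac{r+1}{2}\Big\rfloor,
\end{equation}
so that $d_*(r)=\kappa_1+\kappa_2+\kappa_3-1$. For a polynomial $A(X,Y)$, write $A(D)=A(\partial_x,\partial_y)$. Put $E_1=X$, $E_2=Y$ and $E_3=X+Y$, so that $E_i(D)$ differentiates along edges of type $i$.

\begin{proposition}\label{PROP:edge}
Let $e$ be a regular floor edge of $\triangle_h$ of type $i$. Assign a polynomial $\pi_T\in\mathcal{P}_d$ to each tetrahedron $T$ containing $e$, and suppose that these join with smoothness $C^r$ across the faces containing $e$. Let $T$ and $T'$ be the tetrahedra lying directly above the two floor triangles at $e$. Then $\pi_T-\pi_{T'}$ vanishes to order $\kappa_i$ on $e$. Consequently,
\[
A(D)\pi_T=A(D)\pi_{T'}
\]
whenever $A$ is divisible by $E_i^{\nu}$ for a positive integer $\nu>d-\kappa_i$.
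\end{proposition}

\section{Penalized spline estimators}

Consider observations
\[
W_i=m(\bs p_i)+\varepsilon_i,\qquad i=1,\ldots,n,
\]
at locations $\bs p_i\in\Omega$. The TPST estimator $\widehat m_{\rho_n}$ of \cite{Li21} minimizes
\begin{equation}\label{EQ:TPST}
\sum_{i=1}^n\{W_i-s(\bs p_i)\}^2+\rho_n\mathcal{E}(s),\qquad \mathcal{E}(s)=\int_\Omega\|\nabla^2s\|_F^2,
\end{equation}
over $s\in\Sp(\triangle)$. Here $\rho_n\ge0$, and $\|\nabla^2s\|_F$ is the Frobenius norm of the Hessian. For $m\in\mathcal{W}^{d+1,\infty}(\Omega)$ and $\rho_n=0$, their Theorem 1 gives
\begin{equation}\label{EQ:upper}
\|\widehat m_0-m\|_{L^2(\Omega)}=O_P\big(|\triangle|^{d+1}+n^{-1/2}|\triangle|^{-3/2}\big).
\end{equation}
It assumes \eqref{EQ:Lai}, quasi-uniformity, a design density bounded above and below, a moment condition on the noise, and a number of tetrahedra of order $n^\gamma$ with $\gamma<1$. The choice $|\triangle|\asymp n^{-1/(2d+5)}$ turns \eqref{EQ:upper} into $n^{-(d+1)/(2d+5)}$, which is the minimax rate in three variables \citep{Stone82}. We use these facts only for comparison.

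\section{Theoretical results}

\subsection{Approximation order}

Proposition \ref{PROP:edge} says that certain derivatives of order $d$ do not jump across floor edges. Below the degree $d_*(r)$, one can choose such a derivative for each edge type so that the three sum to zero.

\begin{lemma}\label{LEM:forms}
Let $2\le d<d_*(r)$. There are positive integers $\nu_i>d-\kappa_i$ and homogeneous polynomials $A_i(X,Y)$ of degree $d$, with $A_i$ divisible by $E_i^{\nu_i}$ for $i=1,2,3$, such that
\[
A_1+A_2+A_3=0\qquad\text{and}\qquad \Lambda:=XA_2-YA_1\ne0.
\]
\end{lemma}

We fix such polynomials for each pair $(r,d)$. Every spline on $\triangle_h$ then satisfies a discrete form of the equation $\Lambda(D)s=0$; see \eqref{EQ:R}. A function that violates this equation cannot be approximated to the optimal order.

\begin{theorem}\label{THM:approx}
Let $r\ge1$ and $2\le d<d_*(r)$. Suppose that $f\in\mathcal{W}^{d+1,\infty}(Q)$ and that $\Lambda(D)f$ is not almost everywhere zero. Then there are constants $c,\eta>0$, depending only on $f$, $r$ and $d$, with the following property. If $\delta\ge0$, $h+\delta\le\eta$ and $\triangle$ is any $\delta$-perturbation of $\triangle_h$, then
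\[
\inf_{s\in\Sp(\triangle)}\|f-s\|_{L^q(Q)}\ \ge\ c\,\frac{h^{d+1}}{h+\delta},\qquad 1\le q\le\infty.
\]
In particular, the error is at least a constant multiple of $h^d$ when $\delta=O(h)$.
\end{theorem}

Since $\Lambda$ is nonzero and homogeneous of degree $d+1$, the hypothesis holds for some monomial of degree $d+1$.

\begin{example}
For $r=1$ and $d=5$, use the identity
\[
X^4(3X+5Y)+Y^4(5X+3Y)-(X+Y)^3(3X^2-4XY+3Y^2)=0.
\]
Here $\Lambda=3XY^5+5X^2Y^4-5X^4Y^2-3X^5Y$, and Theorem \ref{THM:approx} applies to $f=x^5y$.
\end{example}

The shape of the domain plays no role.

\begin{corollary}\label{COR:domain}
Every polyhedral domain $\Omega$ has a sequence of $\beta$-quasi-uniform triangulations, with $\beta$ fixed and $|\triangle|\to0$, for which the following holds. For all $r\ge1$ and $2\le d<d_*(r)$, there are $f\in\mathcal{P}_{d+1}$ and $c>0$ such that
\[
\inf_{s\in\Sp(\triangle)}\|f-s\|_{L^1(\Omega)}\ge c|\triangle|^d
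\]
for all sufficiently fine members of the sequence.
\end{corollary}

\begin{remark}
Up to translation and scaling, the meshes $\triangle_h$ have only finitely many vertex neighborhoods. The optimal estimate therefore cannot be rescued by letting its constant depend on local geometry. Nor is exact coplanarity essential, since the perturbations with $\delta=h$ include an open set of positions of the interior vertices.
\end{remark}

\subsection{Convergence rate}

Theorem \ref{THM:approx} bounds from below the error of every estimator with values in $\Sp(\triangle_h)$. Taking $h\asymp n^{-1/(2d+5)}$ shows that \eqref{EQ:upper} fails for all $2\le d<d_*(r)$. One might hope to recover the minimax rate with a finer mesh and a suitable penalty. To examine this, we work on $\Omega=Q$ under the following assumptions.
\begin{itemize}
\item[(A1)] The $\bs p_i$ are independent and uniform on $Q$. The $\varepsilon_i$ are independent standard normal variables, independent of the $\bs p_i$.
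\item[(A2)] The mesh is $\triangle_{h_n}$, where $h_n\to0$ and $nh_n^3/\log n\to\infty$. Both $h_n$ and $\rho_n\ge0$ are deterministic.
\item[(A3)] Either $d\ge12$, or $\rho_n\le nh_n^4$ for all large $n$.
\end{itemize}

\begin{theorem}\label{THM:rate}
Let $r\ge1$ and $r+1+3\lfloor (r+1)/2\rfloor\le d<d_*(r)$. There are $m\in\mathcal{P}_{d+1}$ and $c>0$, depending only on $r$ and $d$, such that under (A1)--(A3),
\[
P\Big\{\|\widehat m_{\rho_n}-m\|_{L^2(Q)}\ge c\,n^{-d/(2d+3)}\Big\}\longrightarrow1.
\]
\end{theorem}

\begin{remark}
Since $d/(2d+3)<(d+1)/(2d+5)$, the minimax rate over balls of $\mathcal{W}^{d+1,\infty}(Q)$ is missed by a power of $n$. The range of degrees is nonempty for every $r\ge1$. For $d\ge12$ the size of the penalty is unrestricted. For smaller $d$, the bound in (A3) follows from (A2) and the condition $\rho_n=o(n^{1/2}h_n^3)$ that \cite{Li21} impose for asymptotic normality. For $C^1$ quintics, the lower bound is $n^{-5/13}$, against a minimax rate of $n^{-2/5}$.
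\end{remark}

\subsection{Vertex splines}

We call $s\in\Sp(\triangle)$ a \textsf{vertex spline} at $\bs v$ if it vanishes on every tetrahedron that does not have $\bs v$ as a vertex. The approximation scheme behind \eqref{EQ:Lai} is assembled from such functions. In the plane, \cite{AS00} showed that bases of vertex splines need not exist for $d\le3r+1$. In space the restriction is much stronger. Put
\[
d_{\mathrm v}(1)=9,\qquad d_{\mathrm v}(r)=4r+1+2\lfloor (r+1)/2\rfloor\quad(r\ge2),
\]
so that $d_{\mathrm v}(r)\ge5r+1$.

\begin{theorem}\label{THM:vertex}
For every $r\ge1$ there is a triangulation $\triangle$ of a polyhedron such that, for all $d<d_{\mathrm v}(r)$, the constant function $1$ is not a sum of vertex splines in $\Sp(\triangle)$. In particular, $\Sp(\triangle)$ has no basis of vertex splines.
\end{theorem}

\begin{remark}
Bases of vertex splines exist for $d\ge8r+1$ \citep{ASS92}. Hence for $r=1$, condition \eqref{EQ:Lai} is the exact threshold for their existence on all triangulations.
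\end{remark}

\section{Conclusions and discussion}

The coefficient $6$ in the condition $d\ge6r+3$ cannot be lowered below $25/6$ by any method, or below $5$ by a construction that writes polynomials as sums of vertex splines. The loss in Theorem \ref{THM:approx} is at least one power of the mesh size. We make no claim about the smallest degree needed for a prescribed lower order of approximation.

The constant $25/6$ equals $\sum_{i=1}^3(1+1/k_i)$, where $(k_1,k_2,k_3)=(3,3,2)$ counts the nonhorizontal faces at the three types of floor edges. This count cannot be improved. Each $k_i$ is at least two. If two of them equaled two, all the triangles of an entire strip would share their upper apex, contradicting quasi-uniformity. A larger coefficient would therefore need a further idea. Locating the true threshold between $d_*(r)$ and $6r+3$ remains open.

\appendix

\section{Proofs of the basic properties}

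\begin{proof}[Proof of Lemma \ref{LEM:mesh}]
We work before the scaling in Step 4.

(i) Each apex is interior to its brick, so it divides the brick into six pyramids. Step 1 triangulates the pyramids whose bases are not walls. The others are paired along walls. The segment joining two paired apexes crosses their wall at its center, or at its center translated by $(1/4,0,0)$ if the wall is parallel to $\bs e_1$. In both cases the crossing point is interior to the wall, so Step 2 triangulates the union of the two pyramids.

A lateral face of a pyramid is spanned by an apex and an edge of its brick. Steps 1 and 2 both subdivide this face by joining the apex to the lattice points of that edge. Each floor is subdivided in the same way from above and from below. Step 3 changes no existing face. Hence the pieces meet face to face. Only finitely many tetrahedra occur up to translation, which gives quasi-uniformity.

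The displacements in a $\delta$-perturbation extend to a piecewise affine map that vanishes on and outside the boundary of the cube and has Lipschitz constant at most $C\delta$. If $C\delta\le1/2$, adding the identity gives a homeomorphism of the cube that changes distances by a factor between $1/2$ and $3/2$. This proves (i).

(ii) Let the edge lie in the floor $z=l$. On a side of the floor where it is not in a wall, it lies in one nonhorizontal face, through the apex of the brick containing it. On a side where it is in a wall, it lies in two, through the apexes of the adjacent bricks. An edge of type 3 is in no wall. By the parity rule, an edge of type 1 or 2 is in a wall on exactly one side. This gives the values of $k$.

Two of these faces on the same side of the floor cannot be coplanar, since they would overlap. Two faces on opposite sides have apexes at heights $l\pm1/2$. They are coplanar only if the midpoint of those apexes is on the line containing the edge. As the edge is regular, the bricks involved have full size. The horizontal coordinates of their centers are integers, of opposite parity in the two layers. The midpoint therefore satisfies
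\[
x\in\tfrac34+\mathbb{Z},\qquad y\in\tfrac12+\mathbb{Z},\qquad x-y\in\tfrac14+\mathbb{Z}.
\]
But on the line containing a floor edge, one of $x$, $y$ and $x-y$ is an integer.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LEM:syz}]
Choose affine coordinates $(u,v,w)$ in which $L=\{u=v=0\}$. Then the $\ell_j$ are linear forms in $(u,v)$. Separate the relation by powers of $w$ and by homogeneous degree in $(u,v)$. It suffices to show that the $q_j$ are zero when they are forms in $(u,v)$ of a common degree $t$ with $k(t+1)\le r+1$.

Let $\partial_j$ be a nonzero directional derivative in the $(u,v)$ plane with $\partial_j\ell_j=0$. Then $\partial_j^{t+1}(\ell_j^{r+1}q_j)=0$. Fix $i$ and apply $\Pi=\prod_{j\ne i}\partial_j^{t+1}$ to the relation, obtaining $\Pi(\ell_i^{r+1}q_i)=0$. If $q_i\ne0$, write $\ell_i^{r+1}q_i=\ell_i^aq$, where $\ell_i$ does not divide $q$. Put $b=k(t+1)$, so that $b\le r+1\le a$. By the Leibniz rule,
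\[
\Pi(\ell_i^aq)\equiv\frac{a!}{(a-b)!}\prod_{j\ne i}(\partial_j\ell_i)^{t+1}\,\ell_i^{a-b}q \pmod{\ell_i^{a-b+1}}.
\]
Since $\partial_j\ell_i\ne0$ for $j\ne i$, this residue is nonzero, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PROP:edge}]
The jumps of the polynomials across the faces around $e$ sum to zero. Combining the two jumps across the horizontal faces gives a relation $\sum_{j=0}^k\ell_j^{r+1}q_j=0$. Here $\ell_0$ defines the floor, and the terms with $j\ge1$ are the jumps across the other faces. By Lemmas \ref{LEM:mesh}(ii) and \ref{LEM:syz}, every term vanishes to order $r+1+\lfloor (r+1)/k\rfloor=\kappa_i$ on the line containing $e$. The difference $\pi_T-\pi_{T'}$ is, up to sign, the sum of the jumps across the faces above the floor, so it has the same property.

In the coordinates of the preceding proof, every monomial of this difference has degree at least $\kappa_i$ in $(u,v)$, and hence degree at most $d-\kappa_i$ in $w$. Since $E_i(D)$ is a multiple of $\partial_w$, the last assertion follows.
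\end{proof}

\section{Proofs of the theoretical results}

\subsection{Approximation order}

\begin{proof}[Proof of Lemma \ref{LEM:forms}]
Start with $\nu_i=\max(1,d-\kappa_i+1)\le d$. If one of these numbers equals one, their sum is at most $2d+1$. Otherwise the sum is $3d+2-d_*(r)$, which is again at most $2d+1$. Increase them, keeping each at most $d$, until $\nu_1+\nu_2+\nu_3=2d+1$.

The binary forms of degree $d$ that are divisible by $E_i^{\nu_i}$ make up a space of dimension $d-\nu_i+1$. These three dimensions sum to $d+2$, while the space of all binary forms of degree $d$ has dimension $d+1$. Hence there is a relation $A_1+A_2+A_3=0$ in which not all terms vanish.

Suppose that $XA_2=YA_1$. Then $A_1=XG$, $A_2=YG$ and $A_3=-(X+Y)G$ for a nonzero form $G$ of degree $d-1$. Thus $G$ is divisible by $\prod_iE_i^{\nu_i-1}$, which has degree $2d-2$. This is impossible for $d\ge2$.
\end{proof}

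\begin{proof}[Proof of Theorem \ref{THM:approx}]
Since $Q$ has volume one, it suffices to treat $q=1$. The functions $g_i=A_i(D)f$ are Lipschitz, and $\Lambda(D)f=\partial_xg_2-\partial_yg_1$. Choose a smooth function $\phi$, with compact support in the interior of $Q$, such that
\[
I:=\int_Q(g_1\partial_y\phi-g_2\partial_x\phi)=\int_Q\phi\,\Lambda(D)f\ne0.
\]
Constants $C$ below depend only on $f$, $\phi$, $r$ and $d$. Let $\mathcal{V}$ be the set of points of $h\mathbb{Z}^3$ within distance $2h$ of the support of $\phi$. Let $\omega_{\bs v}$ be the ball of radius $6h$ about $\bs v$. We take $\eta\le\delta_0$ so small that $\omega_{\bs v}\subset Q$ for all $\bs v\in\mathcal{V}$. We use the same name for a tetrahedron of $\triangle_h$ and for its image in $\triangle$. Fix $s\in\Sp(\triangle)$.

\medskip\noindent{\it Local bounds.} For $\bs v\in\mathcal{V}$ put
\[
G(\bs v)=h^{-d-3}\|f-s\|_{L^1(\omega_{\bs v})}+h.
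\]
The balls $\omega_{\bs v}$ have bounded overlap, so
\begin{equation}\label{EQ:sumG}
h^3\sum_{\bs v\in\mathcal{V}}G(\bs v)\le C\big(h^{-d}\|f-s\|_{L^1(Q)}+h\big).
\end{equation}
Let $\tau$ be the Taylor polynomial of $f$ of degree $d$ at $\bs v$, so that $|f-\tau|\le Ch^{d+1}$ on $\omega_{\bs v}$. For a tetrahedron $T\subset\omega_{\bs v}$ of $\triangle$, define
\[
\pi_T(\bs p)=h^{-d}(s_T-\tau)(\bs v+h\bs p).
\]
The tetrahedron $h^{-1}(T-\bs v)$ lies in a fixed ball and contains a ball of fixed radius. The $L^1$ norm of $\pi_T$ on it is at most $CG(\bs v)$. Therefore, for a fixed norm on $\mathcal{P}_d$,
\begin{equation}\label{EQ:local}
\|\pi_T\|\le CG(\bs v),\qquad A_i(D)\pi_T=A_i(D)s_T-g_i(\bs v).
\end{equation}
Both sides of the second formula are constants, because $A_i$ is homogeneous of degree $d$.

\medskip\noindent{\it Jumps across floor edges.} Let $T_{\bs v}$ and $T'_{\bs v}$ be the tetrahedra of $\triangle_h$ directly above the triangles
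\[
t_{\bs v}=\langle\bs v,\ \bs v+h\bs e_1,\ \bs v+h\bs e_1+h\bs e_2\rangle,\qquad
t'_{\bs v}=\langle\bs v,\ \bs v+h\bs e_2,\ \bs v+h\bs e_1+h\bs e_2\rangle.
\]
Let $e$ be the edge of type $i$ of $t'_{\bs v}$. It is regular, and the tetrahedra around it lie in $\omega_{\bs v}$, both before and after the perturbation. With $T$ and $T'$ as in Proposition \ref{PROP:edge}, we claim that
\begin{equation}\label{EQ:jump}
|A_i(D)(s_T-s_{T'})|\le C\delta\,G(\bs v).
\end{equation}

In the rescaled coordinates, let $\bs\pi$ be the tuple of polynomials attached to the tetrahedra around $e$. For each face containing $e$, take the derivatives of order at most $r$ of the jump across that face, and pull them back to a reference triangle by the affine map determined by the vertices of the face. Listing the coefficients of the results defines a linear map of $\bs\pi$. Its kernel consists of the tuples that join with smoothness $C^r$, and its matrix depends polynomially on the vertices. Denote this matrix by $\mathbf H$ for $\triangle_h$ and by $\widetilde{\mathbf H}$ for $\triangle$. Then $\|\mathbf H-\widetilde{\mathbf H}\|\le C\delta$ and $\widetilde{\mathbf H}\bs\pi=\mathbf0$.

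By Proposition \ref{PROP:edge}, the linear functional $A_i(D)(\pi_T-\pi_{T'})$ vanishes on the kernel of $\mathbf H$, so it factors through $\mathbf H$. Hence
\[
|A_i(D)(\pi_T-\pi_{T'})|\le C\|\mathbf H\bs\pi\|=C\|(\mathbf H-\widetilde{\mathbf H})\bs\pi\|\le C\delta\|\bs\pi\|.
\]
The constants are uniform because only finitely many unperturbed configurations occur. Together with \eqref{EQ:local}, this proves \eqref{EQ:jump}.

\medskip\noindent{\it The discrete equation.} Put $U_i(\bs v)=A_i(D)s_{T_{\bs v}}$ and $U'_i(\bs v)=A_i(D)s_{T'_{\bs v}}$. The edges of $t'_{\bs v}$ of types 1, 2 and 3 are shared with $t_{\bs v+h\bs e_2}$, $t_{\bs v-h\bs e_1}$ and $t_{\bs v}$, respectively. By \eqref{EQ:jump}, each of
\[
U'_1(\bs v)-U_1(\bs v+h\bs e_2),\qquad U'_2(\bs v)-U_2(\bs v-h\bs e_1),\qquad U'_3(\bs v)-U_3(\bs v)
\]
is at most $C\delta G(\bs v)$ in absolute value. Let $R(\bs v)$ be their sum. Since $A_1+A_2+A_3=0$, we have $\sum_iU_i=\sum_iU'_i=0$, and so
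\begin{equation}\label{EQ:R}
R(\bs v)=\{U_2(\bs v)-U_2(\bs v-h\bs e_1)\}-\{U_1(\bs v+h\bs e_2)-U_1(\bs v)\},\qquad |R(\bs v)|\le C\delta\,G(\bs v).
\end{equation}
In particular, $R=0$ on the unperturbed mesh.

\medskip\noindent{\it Summation by parts.} Shifting the summation index gives
\[
h^2\sum_{\bs v\in\mathcal{V}}\phi(\bs v)R(\bs v)
=h^3\sum_{\bs v\in\mathcal{V}}\left\{U_1(\bs v)\frac{\phi(\bs v)-\phi(\bs v-h\bs e_2)}{h}-U_2(\bs v)\frac{\phi(\bs v+h\bs e_1)-\phi(\bs v)}{h}\right\}.
\]
By \eqref{EQ:local}, replacing $U_i(\bs v)$ by $g_i(\bs v)$ changes the right side by at most $Ch^3\sum_{\bs v}G(\bs v)$. After this replacement the right side equals $I+O(h)$, because the $g_i$ are Lipschitz and $\phi$ is smooth. By \eqref{EQ:R}, the left side is at most $C\delta h^2\sum_{\bs v}G(\bs v)$ in absolute value. Now \eqref{EQ:sumG} yields
\[
|I|\le C(h+\delta)\big(h^{-d-1}\|f-s\|_{L^1(Q)}+1\big).
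\]
Decreasing $\eta$ so that $C\eta\le|I|/2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{COR:domain}]
Fix a triangulation of $\Omega$ and order its vertices. Using this order, identify each tetrahedron affinely with $\{3M\ge x\ge y\ge z\ge0\}$. Cut it by all planes on which one of $x$, $y$, $z$, $x-y$, $y-z$ and $x-z$ is an integer. This is the subdivision of \cite{Fre42}. It is face to face across the original tetrahedra, has size comparable to $1/M$, and is quasi-uniform with a constant independent of $M$.

In one of the original tetrahedra, consider the cube $[2M,3M]\times[M,2M]\times[0,M]$. It is a union of small tetrahedra, and its boundary is triangulated exactly as in Step 1. We may therefore replace its triangulation by the staggered one, retaining quasi-uniformity.

After scaling by $1/M$, this cube is identified with $Q$ by an affine map that does not depend on $M$. Under this map, every spline on $\Omega$ restricts to an element of $\Sp(\triangle_{1/M})$. Apply Theorem \ref{THM:approx} with $\delta=0$ to a polynomial of degree $d+1$ that is not annihilated by $\Lambda(D)$, and transport that polynomial to $\Omega$.
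\end{proof}

\subsection{Convergence rate}

Write $h=h_n$, $\lambda=\rho_n/n$ and $\widehat m=\widehat m_{\rho_n}$. Let $\|\cdot\|$ be the norm of $L^2(Q)$. Let $\langle f,g\rangle_n=n^{-1}\sum_if(\bs p_i)g(\bs p_i)$, with associated seminorm $\|\cdot\|_n$; we use the same notation for the vectors $W$ and $\varepsilon$.

With probability tending to one,
\begin{equation}\label{EQ:norms}
\tfrac12\|g\|^2\le\|g\|_n^2\le2\|g\|^2
\end{equation}
for all piecewise polynomials $g$ of degree at most $d+1$ on $\triangle_h$. To see this, choose an $L^2$-orthonormal basis of $\mathcal{P}_{d+1}$ on each tetrahedron and extend it by zero. A product of two basis functions is bounded by $Ch^{-3}$ and has variance at most $Ch^{-3}$. By Bernstein's inequality, its empirical mean differs from its expectation by more than $t\in(0,1)$ with probability at most $2\exp(-cnh^3t^2)$. The Gram matrix is block diagonal, with $O(h^{-3})$ blocks of fixed size. A union bound and (A2) give \eqref{EQ:norms}.

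\begin{lemma}\label{LEM:noise}
Assume (A1), (A2) and $m\in\mathcal{P}_{d+1}$. Suppose that $\Sp(\triangle_h)$ has a subspace of dimension $K=K_n\to\infty$ on which $\lambda\mathcal{E}(u)\le C_1\|u\|^2$. Then $\|\widehat m-m\|^2\ge cK/n$ with probability tending to one, where $c>0$ depends only on $C_1$.
\end{lemma}

\begin{proof}
Condition on a design that satisfies \eqref{EQ:norms}. Choose a basis $\{\psi_j\}$ of the spline space that is orthonormal for $\langle\cdot,\cdot\rangle_n$ and diagonalizes $\mathcal{E}$, with eigenvalues $\theta_1\le\theta_2\le\cdots$. The min--max principle gives $\lambda\theta_K\le2C_1$. From \eqref{EQ:TPST},
\[
\langle\widehat m,\psi_j\rangle_n=\frac{\langle W,\psi_j\rangle_n}{1+\lambda\theta_j}.
\]
The variables $\zeta_j=\sqrt n\langle\varepsilon,\psi_j\rangle_n$ are independent and standard normal. By Bessel's inequality,
\[
n\|\widehat m-m\|_n^2\ge(1+2C_1)^{-2}\sum_{j=1}^K(\zeta_j-\mu_j)^2,\qquad \mu_j=\sqrt n\,\lambda\theta_j\langle m,\psi_j\rangle_n.
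\]
The summands are independent, and each exceeds one with probability at least $P(|\zeta_1|>1)>0.3$. By Chebyshev's inequality, the sum exceeds $K/4$ with probability $1-O(1/K)$. Finally, apply \eqref{EQ:norms} to $\widehat m-m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:rate}]
The assumptions imply $d\ge5$. Take $m=f(x,y)+z^4$, where $f$ is a monomial of degree $d+1$ with $\Lambda(D)f\ne0$. Put $a_n=n^{-d/(2d+3)}$. We distinguish three cases. The constants obtained depend only on $r$ and $d$, so by passing to subsequences we may assume that the same case holds for every $n$. By (A3), we may assume $d\ge12$ in Cases 2 and 3.

\medskip\noindent{\it Case 1: $\lambda\le h^4$.} Consider a tetrahedron that is split in Step 3, with barycentric coordinates $b_1,\ldots,b_4$. Put $k=\lfloor (r+1)/2\rfloor$ and define on it
\[
B=\int_0^{\min_jb_j}t^{r-k}\prod_{j=1}^4(b_j-t)^k\,\mathrm{d}t,
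\]
with $B=0$ elsewhere. This is a multiple of a simplex spline \citep{Mic80}, and its smoothness can be checked directly.

The four pieces of the split are the sets on which a given $b_i$ is smallest. On such a piece, $B$ equals the polynomial $B_i$ obtained by integrating up to $b_i$, whose degree is at most $r+1+3k\le d$. The substitution $t=b_iu$ shows that $b_i^{r+1}$ divides $B_i$. The substitution $t=b_j+(b_i-b_j)u$ shows that $(b_i-b_j)^{2k+1}$ divides $B_i-B_j$. Since $2k+1\ge r+1$, the function $B$ is a nonzero element of $\Sp(\triangle_h)$.

There are $K\asymp h^{-3}$ such functions, and their supports have disjoint interiors. By scaling, $\mathcal{E}(u)\le Ch^{-4}\|u\|^2$ on their span. Lemma \ref{LEM:noise} and Theorem \ref{THM:approx} give, with probability tending to one,
\[
\|\widehat m-m\|^2\ge c\max\{h^{2d},\,n^{-1}h^{-3}\}\ge ca_n^2.
\]

\medskip\noindent{\it Case 2: $h^4<\lambda\le a_n$.} Let $b$ be a multiple of $h$ in $[\lambda^{1/4},2\lambda^{1/4}]$. Every tetrahedron lies in a single layer, so the univariate B-splines in $z$ of degree $r+1$ with simple knots in $b\mathbb{Z}$ belong to $\Sp(\triangle_h)$. Select $K\asymp b^{-1}$ of them with disjoint supports in $[0,1]$. On their span, $\lambda\mathcal{E}(u)\le C\lambda b^{-4}\|u\|^2\le C\|u\|^2$. Since $d\ge12$,
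\[
K\ge ca_n^{-1/4}\ge cn^{3/(2d+3)}=cna_n^2.
\]
Lemma \ref{LEM:noise} gives the result.

\medskip\noindent{\it Case 3: $\lambda>\max(h^4,a_n)$.} Use the polynomial $u=z^4(1-z)^4\in\mathcal{P}_d$ in the normal equations for \eqref{EQ:TPST}. As $\widehat m$ is $C^1$ and piecewise polynomial, we may integrate by parts twice to obtain
\[
\langle\varepsilon,u\rangle_n+\langle m-\widehat m,u\rangle_n=\lambda\int_Q\partial_z^2\widehat m\;\partial_z^2u=\lambda\int_Q\widehat m\,\partial_z^4u.
\]
Moreover, $I_0:=\int_Qm\,\partial_z^4u=24\int_Qu>0$. On the event \eqref{EQ:norms}, it follows that
\[
\lambda I_0\le|\langle\varepsilon,u\rangle_n|+C(1+\lambda)\|\widehat m-m\|.
\]
The first term on the right is $O_P(n^{-1/2})=o_P(\lambda)$. Hence, with probability tending to one, $\|\widehat m-m\|\ge c\lambda/(1+\lambda)\ge ca_n/2$.
\end{proof}

\subsection{Vertex splines}

Put $k_0=4$ if $r=1$, and $k_0=\kappa_3+r-1$ if $r\ge2$. Then $d_{\mathrm v}(r)=2k_0+1$. We begin with a planar statement.

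\begin{lemma}\label{LEM:polygon}
There is a convex polygon, with the origin in its interior and with vertices $\bs\xi_1,\ldots,\bs\xi_J$ in cyclic order, that has the following property. If $g\in C^r(\mathbb{R}^2)$ vanishes outside the polygon and is a polynomial of degree at most $k_0$ on each triangle $\langle\bs0,\bs\xi_j,\bs\xi_{j+1}\rangle$, then $g(\bs0)=0$.
\end{lemma}

\begin{proof}
First consider any convex polygon around the origin. Three distinct lines meet at $\bs\xi_j$: two sides of the polygon and the line through the origin. The three jumps of $g$ around $\bs\xi_j$ sum to zero. Apply Lemma \ref{LEM:syz} with $k=2$, regarding the polynomials as independent of a third variable. Both adjacent pieces of $g$ then vanish to order $\kappa_3$ at $\bs\xi_j$. Thus, for $0\le t<1$,
\begin{equation}\label{EQ:ray}
(1-t)^{-\kappa_3}g(t\bs\xi_j)\ \text{ is a polynomial in $t$ of degree at most }k_0-\kappa_3.
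\end{equation}
Let $g_a$ be the piecewise polynomial, on the sectors at the origin, formed by the homogeneous parts of degree $a$ of the pieces of $g$. Each $g_a$ is $C^r$, and it is a single polynomial if $a\le r$.

Suppose that $r\ge2$. Choose $J=\binom{r+2}{2}$ vertices that lie on no algebraic curve of degree at most $r$. A generic small perturbation of a regular polygon has this property. By \eqref{EQ:ray}, the coefficient of $t^r$ there is zero, so
\[
\sum_{a=0}^r\binom{\kappa_3-1+r-a}{r-a}g_a(\bs\xi_j)=0,\qquad j=1,\ldots,J.
\]
The left side is the value at $\bs\xi_j$ of one fixed polynomial of degree at most $r$. That polynomial must be zero, and its constant term gives $g(\bs0)=0$.

Suppose that $r=1$, so that $\kappa_3=3$. Let $J=6$, $\bs u_j=(\cos(j\pi/3),\sin(j\pi/3))$ and $\bs\xi_j=R_j\bs u_j$, where $R_j=2$ for even $j$ and $R_j=3$ for odd $j$. These points are the vertices of a convex hexagon. The coefficient of $t^2$ in \eqref{EQ:ray} is zero, so
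\begin{equation}\label{EQ:hex}
6R_j^{-2}g(\bs0)+3R_j^{-1}g_1(\bs u_j)+g_2(\bs u_j)=0.
\end{equation}
On the sector between $\bs u_j$ and $\bs u_{j+1}$, the function $g_2$ is a quadratic form. Hence
\[
c_j:=\nabla g_2(\bs u_j)\cdot\bs u_{j+1}=\nabla g_2(\bs u_{j+1})\cdot\bs u_j.
\]
Since $\bs u_{j-1}+\bs u_{j+1}=\bs u_j$, we have $c_{j-1}+c_j=2g_2(\bs u_j)$, and so $\sum_j(-1)^jg_2(\bs u_j)=0$. Also $\sum_j(-1)^jR_j^{-1}\bs u_j=\bs0$, and $g_1$ is linear. The alternating sum of \eqref{EQ:hex} therefore reduces to $18(1/4-1/9)g(\bs0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:vertex}]
Take the polygon of Lemma \ref{LEM:polygon}, and put $\bs w=(0,0,0)$, $\bs v=(0,0,2)$ and $\bs b_j=(\bs\xi_j,1)$. The tetrahedra $T_j=\langle\bs v,\bs w,\bs b_j,\bs b_{j+1}\rangle$ fill a convex bipyramid. On each of its $2J$ boundary triangles, attach a tetrahedron whose new vertex lies just outside the centroid of that triangle. This defines $\triangle$.

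Let $s$ be a vertex spline at $\bs v$. It vanishes on the tetrahedra attached to the faces $\langle\bs w,\bs b_j,\bs b_{j+1}\rangle$. The planes of these faces, and of the faces $\langle\bs w,\bs v,\bs b_j\rangle$, all pass through the origin. The divisibility conditions across them therefore hold separately for the homogeneous parts of the $s_{T_j}$ of each degree $k$.

For $k\le k_0$, restrict these homogeneous parts to the plane $z=1$ and extend by zero outside the polygon. The result satisfies the hypotheses of Lemma \ref{LEM:polygon}. Its value at the origin is the coefficient of $z^k$ in $s(0,0,z)$, and so this coefficient is zero. Hence $z^{k_0+1}$ divides $s(0,0,z)$.

By symmetry, $(2-z)^{k_0+1}$ divides the restriction to $\langle\bs w,\bs v\rangle$ of every vertex spline at $\bs w$. A vertex spline at any other vertex vanishes on some $T_j$, and hence on this edge.

Suppose that $1$ is a sum of vertex splines. Restricting to the edge gives a polynomial $F$ of degree at most $d$ such that $z^{k_0+1}$ divides $F$ and $(2-z)^{k_0+1}$ divides $1-F$. Then $F'$ is nonzero and divisible by $z^{k_0}(2-z)^{k_0}$. Therefore $d\ge2k_0+1=d_{\mathrm v}(r)$.
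\end{proof}

\begin{thebibliography}{99}

\bibitem[Alfeld and Schumaker(2000)]{AS00}
Alfeld, P. and Schumaker, L. L. (2000), ``Non-existence of star-supported spline bases,'' \textit{SIAM Journal on Mathematical Analysis}, 31, 455--465.

\bibitem[Alfeld et~al.(1992)]{ASS92}
Alfeld, P., Schumaker, L. L., and Sirvent, M. (1992), ``On dimension and existence of local bases for multivariate spline spaces,'' \textit{Journal of Approximation Theory}, 70, 243--264.

\bibitem[de Boor and H\"ollig(1983)]{BH83}
de Boor, C. and H\"ollig, K. (1983), ``Approximation order from bivariate $C^1$-cubics: a counterexample,'' \textit{Proceedings of the American Mathematical Society}, 87, 649--655.

\bibitem[de Boor and H\"ollig(1988)]{BH88}
de Boor, C. and H\"ollig, K. (1988), ``Approximation power of smooth bivariate pp functions,'' \textit{Mathematische Zeitschrift}, 197, 343--363.

\bibitem[de Boor and Jia(1993)]{BJ93}
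de Boor, C. and Jia, R. Q. (1993), ``A sharp upper bound on the approximation order of smooth bivariate pp functions,'' \textit{Journal of Approximation Theory}, 72, 24--33.

\bibitem[DiPasquale and Villamizar(2020)]{DV20}
DiPasquale, M. and Villamizar, N. (2020), ``A lower bound for the dimension of tetrahedral splines in large degree,'' arXiv:2007.12274.

\bibitem[Floater and Hu(2020)]{FH20}
Floater, M. S. and Hu, K. (2020), ``A characterization of supersmoothness of multivariate splines,'' \textit{Advances in Computational Mathematics}, 46, 70.

\bibitem[Freudenthal(1942)]{Fre42}
Freudenthal, H. (1942), ``Simplizialzerlegungen von beschr\"ankter Flachheit,'' \textit{Annals of Mathematics}, 43, 580--582.

\bibitem[Hu et~al.(2024)]{HLWY24}
Hu, J., Lin, T., Wu, Q., and Yuan, B. (2024), ``The sharpness condition for constructing a finite element from a superspline,'' arXiv:2407.03680.

\bibitem[Lai(1989)]{Lai89}
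Lai, M. J. (1989), ``On construction of bivariate and trivariate vertex splines on arbitrary mixed grid partitions,'' Ph.D. thesis, Texas A\&M University.

\bibitem[Lai and Schumaker(2007)]{LS07}
Lai, M. J. and Schumaker, L. L. (2007), \textit{Spline Functions on Triangulations}, Cambridge University Press.

\bibitem[Li et~al.(2021)]{Li21}
Li, X., Yu, S., Wang, Y., Wang, G., Wang, L., and Lai, M. J. (2021), ``Nonparametric regression for 3D point cloud learning,'' arXiv:2106.04255.

\bibitem[Micchelli(1980)]{Mic80}
Micchelli, C. A. (1980), ``A constructive approach to Kergin interpolation in $\mathbb{R}^k$: multivariate B-splines and Lagrange interpolation,'' \textit{Rocky Mountain Journal of Mathematics}, 10, 485--497.

\bibitem[Schumaker(1979)]{Sch79}
Schumaker, L. L. (1979), ``On the dimension of spaces of piecewise polynomials in two variables,'' in \textit{Multivariate Approximation Theory}, Birkh\"auser, pp. 396--412.

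\bibitem[Sorokina(2010)]{Sor10}
Sorokina, T. (2010), ``Intrinsic supersmoothness of multivariate splines,'' \textit{Numerische Mathematik}, 116, 421--434.

\bibitem[Sorokina(2014)]{Sor14}
Sorokina, T. (2014), ``Redundancy of smoothness conditions and supersmoothness of bivariate splines,'' \textit{IMA Journal of Numerical Analysis}, 34, 1701--1714.

\bibitem[Stone(1982)]{Stone82}
Stone, C. J. (1982), ``Optimal global rates of convergence for nonparametric regression,'' \textit{The Annals of Statistics}, 10, 1040--1053.

\bibitem[Wu and Deng(2026)]{WD26}
Wu, X. and Deng, J. (2026), ``Universal dimension formula for planar $C^r$ splines at degree $3r+1$,'' arXiv:2611.08178.

\end{thebibliography}

\end{document}
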